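# Noise-Smoothed Optimal Transport: Exact Empirical Rates for Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing by additive noise can remove the curse of dimensionality from empirical approximation in the 1-Wasserstein distance. Goldfeld and Greenewald proved the rate $n^{-1/2}$ for subgaussian data when the noise has i.i.d. subgaussian coordinates with a bounded unimodal density. Most later refinements concern Gaussian noise. This work determines the rate for *every* noise distribution on $\mathbb R^d$, without assuming a density, a product structure or any moments of the noise. The expected error is comparable to an explicit functional of a Riesz potential of the noise, with constants that depend on neither the noise nor the sample size. This holds for each non-singular data distribution with more than $\max\{d,2\}$ moments, and the same functional gives the minimax risk. As a consequence, the rate is $n^{-1/2}$ if and only if the square roots of the Newtonian energies of the noise on unit cubes are summable. Noise with i.i.d. subgaussian coordinates achieves this rate in all dimensions exactly when its marginal has correlation dimension one.

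## 1 Introduction

Optimal transport (OT) is a standard way to compare probability distributions in statistics and machine learning, but it is costly to approximate from data. Let $\hat\mu_n$ be the empirical measure of $n$ independent samples from a distribution $\mu$ on $\mathbb R^d$. Already for $\mu$ uniform on a cube, the expected 1-Wasserstein distance $\mathbb E\mathsf W_1(\hat\mu_n,\mu)$ has order $n^{-1/d}$ when $d\ge3$ [3] and $\sqrt{\log n/n}$ when $d=2$ [4].

One remedy is to convolve both measures with a noise distribution $\mathcal G$ and use
$$\mathsf W_1^{(\mathcal G)}(\mu,\nu)\triangleq \mathsf W_1(\mu*\mathcal G,\nu*\mathcal G).$$
For Gaussian $\mathcal G$ and subgaussian $\mu$, it was shown in [2] that $\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)=O(n^{-1/2})$ in every dimension. Goldfeld and Greenewald [1, Thm. 5] extended this to noise with a product density whose factor is subgaussian, bounded and monotone on each side of the origin. They named the study of other noise models as a direction for future work.

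The Gaussian case has since been refined considerably. Limit distributions were derived under more than $2d+2$ moments [5, 6], the rate $n^{-1/2}$ was obtained under more than $d+2$ moments [7, 8], and higher-order distances were treated in [9]. The assumptions on the noise have received less attention. The class from [1] reappears in [10], regular kernels are used for density estimation in Wasserstein distance [11, 12], and bounded kernels are used for smoothed total variation [13]. These works give sufficient conditions, and all require a noise density. They do not say which noise distributions remove the curse of dimensionality, or what the rate is for those that do not.

**Contributions.** We answer both questions. To each probability measure $\mathcal G$ we attach an explicit deterministic quantity $\mathsf R_n(\mathcal G)$, and we prove that
$$c_\mu\,\mathsf R_n(\mathcal G)\le \mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\le C_\mu\,\mathsf R_n(\mathcal G)\qquad\text{for all }\mathcal G\text{ and all }n.$$
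Here $\mu$ is any non-singular distribution with more than $\max\{d,2\}$ moments. The bound of [1] is a special case. So are the unsmoothed rates quoted above, including the logarithm in the plane, which correspond to $\mathcal G=\delta_0$. We also show that no estimator of $\mu*\mathcal G$ has a better worst-case rate over subgaussian data.

We then characterize the parametric rate by an energy condition on $\mathcal G$. In the product setting of [1], the density assumptions can be replaced by a condition that is both necessary and sufficient: the marginal has correlation dimension one. Finally, noise spread regularly over a set of codimension $\kappa$ has the rate of unsmoothed OT in dimension $\kappa$.

The upper bound combines a dyadic decomposition, as in [17], with an estimate of negative Sobolev type, as in [14, 15]. The lower bound uses Lipschitz truncation [16], which Ambrosio, Stra and Trevisan [14] applied to random matching; see also the fourth-moment version of Bobkov and Ledoux [15]. Those arguments first regularize at a single scale, whereas a general noise has no distinguished scale. We instead split its potential into an $L^1$ part and an $L^2$ part, a splitting familiar from sums of independent random variables [18]. We build a test function from the dual of this splitting, and control the $L^1$ part by a leave-one-out argument.

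## 2 Notation and Preliminaries

We write $\mathcal P(\mathbb R^d)$ for the Borel probability measures and $\mathcal P_1(\mathbb R^d)$ for those with a finite first moment. A measure is *non-singular* if its absolutely continuous part is nonzero. The law of $X$ is *$K$-subgaussian* if $\mathbb Ee^{\alpha\cdot(X-\mathbb EX)}\le e^{K^2\|\alpha\|^2/2}$ for all $\alpha\in\mathbb R^d$. If $Z\sim\mathcal G$, then $\mathcal G_K$ is the law of $Z/K$.

The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$. The Lebesgue measure of a set $E$ is $|E|$. For $z\in\mathbb Z^d$ let
$$Q_z\triangleq z+[-\tfrac12,\tfrac12)^d,\qquad Q_z^*\triangleq z+[-\tfrac32,\tfrac32)^d,\qquad \|b\|_{2,1}\triangleq\sum_{z\in\mathbb Z^d}\|b\|_{L^2(Q_z)}.$$
For a weakly differentiable $f$ we set $Df\triangleq(f,\nabla f)$, which takes values in $\mathbb R^{d+1}$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $d$.

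Let $Tf(x)\triangleq\int f(x+\zeta)\,d\mathcal G(\zeta)$. Kantorovich–Rubinstein duality [19, Thm. 1.14] requires no moments of $\mathcal G$ and gives
$$\mathsf W_1^{(\mathcal G)}(\mu,\nu)=\sup\Big\{\int Tf\,d(\mu-\nu):\ f\text{ bounded},\ \|f\|_{\mathsf{Lip}}\le1\Big\}\le \mathsf W_1(\mu,\nu).\tag{1}$$
Suprema over Lipschitz functions can be restricted to countable families, so they are measurable.

**Definition 1 (Rate Functional).** Let $k(x)\triangleq|x|_\infty^{1-d}\,\mathbb 1\{|x|_\infty\le1\}$. The *potential* of $\mathcal G\in\mathcal P(\mathbb R^d)$ is $U\triangleq k*\mathcal G$. Its *rate functional* is
$$\mathsf R_n(\mathcal G)\triangleq\inf\Big\{\|a\|_{L^1}+n^{-1/2}\|b\|_{2,1}:\ U=a+b,\ a,b\ge0\Big\}.$$

Note that $\int U=\int k=d2^d$. The infimum separates over the cubes $Q_z$ and can be evaluated by Holmstedt's formula [20]. If $u^*$ is the decreasing rearrangement of $u\ge0$, this formula states that, up to absolute constants,
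$$\inf_{u=a+b}\big(\|a\|_{L^1}+n^{-1/2}\|b\|_{L^2}\big)\asymp\int_0^{1/n}u^*+\Big(\frac1n\int_{1/n}^\infty (u^*)^2\Big)^{1/2}.\tag{2}$$

We also need a dual description of $\mathsf R_n$. Call $\psi:\mathbb R^d\to[0,1]$ *admissible* if $\|\psi\|_{L^2(Q_z)}\le n^{-1/2}$ for every $z$.

**Lemma 1 (Dual Form).** *We have $\mathsf R_n(\mathcal G)=\max\int U\psi$, where the maximum is over admissible $\psi$. Moreover, $d2^dn^{-1/2}\le\mathsf R_n(\mathcal G)\le d2^d$, and $\sqrt n\,\mathsf R_n(\mathcal G)\nearrow\|U\|_{2,1}$ as $n\to\infty$.*

Section 3 states the main theorem. Section 4 characterizes the parametric rate, and Section 5 gives examples. All proofs, including that of Lemma 1, are in Section 6 and the Appendix.

## 3 Empirical Approximation

Throughout, $X,X_1,X_2,\dots$ are i.i.d. with law $\mu$, and $\hat\mu_n\triangleq\frac1n\sum_{i=1}^n\delta_{X_i}$.

**Theorem 1 (Empirical Approximation under Arbitrary Noise).** *Fix $d\ge1$ and $\mu\in\mathcal P_1(\mathbb R^d)$. The following hold for every $\mathcal G\in\mathcal P(\mathbb R^d)$ and every $n\ge1$.*

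*i) If $\mathbb E\|X\|^q<\infty$ for some $q>\max\{d,2\}$, then*
$$\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\le C_{d,q}\big(1+\mathbb E\|X\|^q\big)^{1/2}\,\mathsf R_n(\mathcal G).$$

*ii) If $\mu$ is $K$-subgaussian, then, with an absolute constant $C_0$,*
$$\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\le C_0^d\,K\,\mathsf R_n(\mathcal G_K).$$

*iii) If $\mu$ is non-singular, then, with $c_\mu>0$ depending only on $\mu$,*
$$\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\ge c_\mu\,\mathsf R_n(\mathcal G).$$

The upper bounds are proved in Section 6.2 and the lower bound in Section 6.3. Since the constants do not involve $\mathcal G$, the noise may vary with $n$ in any way. In particular, vanishing and anisotropic bandwidths are covered.

Some assumption on $\mu$ is needed in (iii), because a finitely supported $\mu$ has error $O(n^{-1/2})$ under every noise. Section 5 shows that, for $d\ge2$, item (i) fails at $q=d$.

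The same functional governs all estimators.

**Corollary 1 (Minimax Optimality).** *For every $\mathcal G\in\mathcal P(\mathbb R^d)$, $K>0$ and $n\ge1$,*
$$c_d\,K\,\mathsf R_n(\mathcal G_K)\le\inf_{\hat\nu}\sup_\mu\mathbb E\mathsf W_1(\hat\nu,\mu*\mathcal G)\le\sup_\mu\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\le C_0^d\,K\,\mathsf R_n(\mathcal G_K).$$
*The suprema are over $K$-subgaussian $\mu$, and the infimum is over $\mathcal P(\mathbb R^d)$-valued estimators based on $X_1,\dots,X_n$.*

See Section 6.4 for the proof.

## 4 Dependence on the Noise Distribution

We now identify the noise distributions for which the rate is $n^{-1/2}$.

**Definition 2 (Local Energy).** For $|x|_\infty\le1$, let $N(x)$ equal $1$ if $d=1$, $\log(e/|x|_\infty)$ if $d=2$, and $|x|_\infty^{2-d}$ if $d\ge3$. Set
$$\mathcal E(\mathcal G)\triangleq\sum_{z\in\mathbb Z^d}\Big(\iint_{Q_z\times Q_z}N(x-y)\,d\mathcal G(x)\,d\mathcal G(y)\Big)^{1/2}.$$

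**Theorem 2 (Characterization of the Parametric Rate).** *For $\mathcal G\in\mathcal P(\mathbb R^d)$, the following are equivalent:*

*a) $\mathcal E(\mathcal G)<\infty$;*

*b) $\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)=O(n^{-1/2})$ for every $\mu$ with a finite moment of some order $q>\max\{d,2\}$;*

*c) $\liminf_n\sqrt n\,\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)<\infty$ for at least one non-singular $\mu\in\mathcal P_1(\mathbb R^d)$.*

*Furthermore, let $\mu$ be non-singular with a moment as in (b). Then $\sqrt n\,\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)$ converges in distribution if $\mathcal E(\mathcal G)<\infty$, and tends to infinity in probability otherwise.*

The proof is in Section 6.5. We call $\mathcal G$ *parametric* when these conditions hold. For $d\ge2$, the theorem shows that a compact set carries a parametric noise if and only if it has positive Newtonian capacity (logarithmic capacity when $d=2$).

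For noise with i.i.d. coordinates, as in [1], the criterion can be read from the marginal. The (lower) *correlation dimension* of $\gamma\in\mathcal P(\mathbb R)$ is
$$s(\gamma)\triangleq\liminf_{r\to0}\frac{\log\mathbb P(|Z-Z'|\le r)}{\log r}\in[0,1],$$
where $Z,Z'\sim\gamma$ are independent.

**Theorem 3 (Product Noise).** *Let $\gamma\in\mathcal P(\mathbb R)$ have finite moments of all orders. Then $\gamma^{\otimes d}$ is parametric if $d(1-s(\gamma))<2$, and is not parametric if $d(1-s(\gamma))>2$. In particular, $\gamma^{\otimes d}$ is parametric for every $d$ if and only if $s(\gamma)=1$.*

See Section 6.6 for the proof. The next result, proved in Section 6.7, gives the exact rates on both sides of the threshold for regular noise.

**Theorem 4 (Noise of Codimension $\kappa$).** *Let $\kappa\in[0,d]$. Suppose that $\mathcal G$ has compact support $S$, and that $\mathcal G(B(x,r))\asymp r^{d-\kappa}$ for $x\in S$ and $0<r\le1$. Then, for $n\ge2$,*
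$$\mathsf R_n(\mathcal G)\asymp\begin{cases}n^{-1/2},&\kappa<2,\\ \sqrt{\log n/n},&\kappa=2,\\ n^{-1/\kappa},&\kappa>2.\end{cases}$$
*The implicit constants in this statement may depend on $\mathcal G$.*

## 5 Examples

**The noise class of [1].** Suppose $\mathcal G$ has a density $g$. The function $k*(g\mathbb 1_{Q_z})$ vanishes outside $Q_z^*$, so Young's inequality gives $\|U\|_{2,1}\le3^{d/2}d2^d\|g\|_{2,1}$.

Now let $g(x)=\prod_j\tilde g(x_j)$, where $\tilde g$ is monotone on each side of zero. For $|m|\ge2$, the supremum of $\tilde g$ on the $m$th unit interval is at most its integral over the adjacent interval closer to zero. Hence $\|g\|_{2,1}=\|\tilde g\|_{2,1}^d\le(1+3\|\tilde g\|_{L^2})^d$. Applying this to $\mathcal G_K$, Theorem 1(ii) gives, for $K$-subgaussian $\mu$ and an absolute constant $C_1$,
$$\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\le C_1^d\,K\big(1+\sqrt K\,\|\tilde g\|_{L^2}\big)^d\,n^{-1/2}.$$
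This recovers [1, Thm. 5] with a constant of the same form $e^{O(d)}$. Subgaussianity of the noise is not needed, and square integrability replaces boundedness.

**Singular noise.** By Theorem 4, the uniform distribution on a sphere is parametric in every dimension. Adding uniform noise to all coordinates but one is also enough. Leaving two coordinates unsmoothed costs exactly a factor $\sqrt{\log n}$. By Theorem 3, i.i.d. Cantor-distributed coordinates, for which $s=\log2/\log3$, are parametric if and only if $d\le5$.

**A bounded density is not enough.** Let $d\ge2$, and take probabilities $p_i\propto i^{-1}(\log i)^{-3/2}$, $i\ge2$. Let $\mathcal G$ be Lebesgue measure on the union of the cubes of volume $p_i$ centered at $(i,0,\dots,0)$. Its density is bounded by one, yet $\mathcal E(\mathcal G)\ge c\sum_ip_i\sqrt{\log(1/p_i)}=\infty$.

**The moment condition.** Let $d\ge2$ and let $\mathcal G$ be uniform on $[-\frac14,\frac14]^d$, which is parametric. On $\mathbb Z^d$, take $\mu(\{z\})\propto(2+\|z\|)^{-2d}\log^{-2}(2+\|z\|)$. This law has a finite $d$th moment. The lattice translates of the support of $\mathcal G$ are $\frac12$-separated, so
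$$\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\ge\tfrac14\sum_z\big|\hat\mu_n(\{z\})-\mu(\{z\})\big|.$$
Since $\sum_z\mu(\{z\})^{1/2}=\infty$, the central limit theorem and Fatou's lemma give $\sqrt n\,\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)\to\infty$.

## 6 Proofs

We abbreviate $t\triangleq n^{-1/2}$, $\mathsf R_n\triangleq\mathsf R_n(\mathcal G)$ and $W_n\triangleq\mathsf W_1^{(\mathcal G)}(\hat\mu_n,\mu)$.

### 6.1 Proof of Lemma 1

If $U=a+b$ and $\psi$ is admissible, Cauchy–Schwarz on each cube gives $\int U\psi\le\|a\|_{L^1}+t\|b\|_{2,1}$. We construct $\psi,a,b$ attaining equality, one cube at a time.

If $|Q_z\cap\{U>0\}|\le t^2$, take $\psi=\mathbb 1\{U>0\}$, $a=U$ and $b=0$ on $Q_z$. Otherwise, by continuity, there is $\lambda>0$ for which $\psi=\min\{1,U/\lambda\}$ satisfies $\|\psi\|_{L^2(Q_z)}=t$. In that case take $b=\lambda\psi$ and $a=U-b$. Since $\psi=1$ wherever $a>0$, in both cases
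$$\int_{Q_z}U\psi=\|a\|_{L^1(Q_z)}+t\|b\|_{L^2(Q_z)}.$$
Summing over $z$ proves the dual formula. The choices $\psi\equiv t$ and $a=U$ give the two bounds on $\mathsf R_n$.

By definition, $\sqrt n\,\mathsf R_n$ is non-decreasing and at most $\|U\|_{2,1}$. Fix $m>0$ and finitely many cubes on which $U$ is not a.e. zero. Put $\psi=t\,(U\wedge m)/\|U\wedge m\|_{L^2(Q_z)}$ on each of them, and $\psi=0$ elsewhere. This function is admissible for large $n$. Hence $\lim_n\sqrt n\,\mathsf R_n$ is at least the sum of $\|U\wedge m\|_{L^2(Q_z)}$ over the chosen cubes. Monotone convergence completes the proof. ∎

### 6.2 Proof of Theorem 1(i) and (ii)

Both directions of the theorem use a smoothed form of Sobolev's classical integral representation.

**Lemma 2 (Representation).** *There are vector fields $v_x(y)$, jointly measurable in $(x,y)$, with $\|v_x(y)\|\le U(y-x)$, such that for every bounded Lipschitz $f$ and every $x\in Q_z$,*
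$$Tf(x)=\int_{Q_z}Tf+\int\nabla f(y)\cdot v_x(y)\,dy.\tag{3}$$
*There is also $V:\mathbb R^d\to\mathbb R^{d+1}$ with $\|V\|\le2U$ such that, for all such $f$ and all $x$,*
$$Tf(x)=\int Df(y)\cdot V(y-x)\,dy.\tag{4}$$

*Proof.* Let $h$ be smooth. Integrate $\nabla h$ along the segment from $x$ to $y\in Q_z$, average over $y$, and substitute $u=r(y-x)$. This gives
$$h(x)-\int_{Q_z}h=\int\nabla h(x+u)\cdot\omega_x(u)\,du,\qquad \omega_x(u)\triangleq-u\int_0^1\mathbb 1_{Q_z}(x+u/r)\,r^{-d-1}dr.$$
The last integrand vanishes unless $r\ge|u|_\infty$. Therefore
$$\|\omega_x(u)\|\le d^{-1}\|u\|\,|u|_\infty^{-d}\,\mathbb 1\{|u|_\infty\le1\}\le k(u).$$
By mollification and dominated convergence, the identity extends to Lipschitz $h$. Apply it to $h=f(\cdot+\zeta)$ and integrate over $\zeta\sim\mathcal G$. This proves (3) with $v_x(y)=\int\omega_x(y-x-\zeta)\,d\mathcal G(\zeta)$, which we set to zero where $U(y-x)=\infty$.

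Applying (3) at the origin to $f(x+\cdot)$ gives (4) with $V=(\mathbb 1_{Q_0}*\mathcal G,\,v_0)$. The bound on $V$ follows from $\mathbb 1_{Q_0}\le k$. ∎

For $z\in\mathbb Z^d$, let $\pi_jz$ be obtained by rounding each coordinate toward zero to a multiple of $2^j$. Then $\pi_0z=z$, $\pi_{j+1}\pi_j=\pi_{j+1}$, and $\pi_jz=0$ for large $j$. For $j\ge0$ and $w\in2^j\mathbb Z^d\setminus\{0\}$, let $A_{j,w}$ be the union of the cubes $Q_z$ with $\pi_jz=w$. Define
$$J\triangleq1+\sum_{j,w}2^j\mu(A_{j,w})^{1/2}.$$
Since $A_{0,w}=Q_w$, we have $\sum_z\mu(Q_z)^{1/2}\le J$.

Let $f$ be bounded and 1-Lipschitz. Then $h(z)\triangleq\int_{Q_z}Tf$ is 1-Lipschitz on $\mathbb Z^d$. Telescoping in (3) yields
$$Tf(x)=h(0)+\int\nabla f\cdot v_x+\sum_{j,w}\big(h(w)-h(\pi_{j+1}w)\big)\mathbb 1_{A_{j,w}}(x),\tag{5}$$
where $|h(w)-h(\pi_{j+1}w)|\le2^j\sqrt d$. Using (1) and $\mathbb E|(\hat\mu_n-\mu)(A)|\le t\mu(A)^{1/2}$, we get
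$$\mathbb EW_n\le\int\mathbb E\Big\|\frac1n\sum_iv_{X_i}(y)-\mathbb Ev_X(y)\Big\|dy+\sqrt d\,Jt.\tag{6}$$

Given a decomposition $U=a+b$, split $v_x(y)$ into two parts in proportion to $a(y-x)$ and $b(y-x)$. The first part contributes at most $2\|a\|_{L^1}$ to (6). By a variance bound, the second contributes at most $t\int(\mathbb E\,b(y-X)^2)^{1/2}dy$. Moreover,
$$\int\big(\mathbb E\,b(y-X)^2\big)^{1/2}dy\le\sum_{z,z'}\int\Big(\mathbb E\big[\mathbb 1_{Q_z}(X)\,(b\mathbb 1_{Q_{z'}})(y-X)^2\big]\Big)^{1/2}dy\le2^{d/2}J\,\|b\|_{2,1}.\tag{7}$$
The last step is Cauchy–Schwarz: the $(z,z')$ integrand is supported in $Q_z+Q_{z'}$, which has volume $2^d$, and its square integrates to $\mu(Q_z)\|b\|_{L^2(Q_{z'})}^2$.

Lemma 1 gives $\sqrt d\,t\le\mathsf R_n/2$. Optimizing over $a$ and $b$, we conclude that
$$\mathbb EW_n\le2^{d/2+1}J\,\mathsf R_n.\tag{8}$$
It remains to bound $J$.

For (i), fix $l\ge0$ and consider the pairs $(j,w)$ with $2^l\le|w|_\infty<2^{l+1}$. These have $j\le l$. For each such $j$ there are at most $2^{(l+2-j)d}$ sets $A_{j,w}$, and they are disjoint and contained in $\{\|x\|\ge2^{l-1}\}$. By Cauchy–Schwarz and Markov's inequality,
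$$J\le1+2^d\sum_{l\ge0}(l+1)\,2^{l\max\{d,2\}/2}\,\mathbb P\big(\|X\|\ge2^{l-1}\big)^{1/2}\le C_{d,q}\big(1+\mathbb E\|X\|^q\big)^{1/2}.$$

For (ii), translation and scaling reduce the claim to $\mathbb EX=0$ and $K=1$. Every $x\in A_{j,w}$ satisfies $x\cdot w\ge\|w\|^2/2$, so the Chernoff bound gives $\mu(A_{j,w})\le e^{-\|w\|^2/8}$. Since $\|w\|\ge2^j$,
$$J\le1+\sum_{j\ge0}2^je^{-4^j/32}\Big(\sum_{m\in\mathbb Z}e^{-m^2/32}\Big)^d.$$
This is at most the $d$th power of an absolute constant. Both claims now follow from (8). ∎

### 6.3 Proof of Theorem 1(iii)

Let $M$ be the centered Hardy–Littlewood maximal operator, and let $M_2$ be its restriction to radii at most 2. We use three standard facts.

* **(F1)** $M$ is of weak type $(1,1)$ and is bounded on $L^4$ [21, Ch. I].
* **(F2)** The gradients of two locally Sobolev functions agree a.e. on the set where the functions agree [22, Ch. 4].
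* **(F3)** If $F$ is Lipschitz and $\|x-y\|\le1$, then $|F(x)-F(y)|\le C\|x-y\|\big(M_2\|\nabla F\|(x)+M_2\|\nabla F\|(y)\big)$; see [16, 23].

The next lemma, proved in Appendix A, turns the dual optimizer of Lemma 1 into a Lipschitz test function.

**Lemma 3 (Test Function).** *There is a Lipschitz function $f:\mathbb R^d\to[0,1]$ such that*
$$\|Df\|\le1\ \text{ a.e.},\qquad \sup_{x\in\mathbb R^d}\int_{x+Q_0}\|Df\|^2\le\frac1n,\qquad\int f\,d\mathcal G\ge c\,\mathsf R_n.$$

Since $\mu$ is non-singular, after a translation there are a Borel set $A\subset Q_0$ and $L\ge1$ such that $\mu(A)>0$ and $\mu(E\cap A)\le L|E|$ for all Borel $E$. Let $\epsilon_i$ be independent uniform signs, independent of the sample. Set $\eta_i\triangleq\epsilon_i\mathbb 1_A(X_i)$ and
$$\Xi\triangleq\sup\Big\{\frac1n\sum_{i=1}^n\eta_i\,T\varphi(X_i):\ |\varphi|\le1,\ \|\varphi\|_{\mathsf{Lip}}\le1\Big\}.$$

**Step 1: Reduction to $\Xi$.** By Jensen's inequality, conditionally on the sample, replacing $\eta_i$ with $\epsilon_i$ can only increase $\mathbb E\Xi$. Next, center $T\varphi(X_i)$, which costs at most $\mathbb E|\frac1n\sum_i\epsilon_i|\le t$. For independent centered random vectors, $\mathbb E\|\sum_i\epsilon_iY_i\|\le2\mathbb E\|\sum_iY_i\|$ [24, Lemma 6.3]. Hence $\mathbb E\Xi\le2\mathbb EW_n+t$.

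To absorb $t$, let $\varphi_R$ be the first coordinate $x^{(1)}$ clipped to $[-R,R]$. As $R\to\infty$, $T\varphi_R(x)-T\varphi_R(0)$ tends to $x^{(1)}$ and is dominated by $|x^{(1)}|$. Thus $W_n\ge|\frac1n\sum_i\xi_i|$, where $\xi_i=X_i^{(1)}-\mathbb EX^{(1)}$. Symmetrization and Khintchine's inequality give
$$\mathbb EW_n\ge\frac cn\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\ge c\,t\,\mathbb E|\xi_1|.$$
Here $\mathbb E|\xi_1|>0$ because $\mu$ is non-singular. Therefore
$$\mathbb E\Xi\le C_\mu\,\mathbb EW_n.\tag{9}$$

**Step 2: A random test function.** With $f$ from Lemma 3, let
$$F(y)\triangleq\sum_{i=1}^n\eta_if(y-X_i).$$
Averaging over the signs removes all off-diagonal terms, so
$$\mathbb E\,\frac1n\sum_i\eta_i\,TF(X_i)=\mu(A)\int f\,d\mathcal G\ge c\,\mu(A)\,\mathsf R_n.\tag{10}$$

Fix a Borel version of $Df$ with norm at most one everywhere. For each $y$, the vectors $Y_i=\eta_iDf(y-X_i)$ are independent and symmetric, with $\|Y_i\|\le1$ and $\mathbb E\|Y_i\|^2\le L/n$. Hence
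$$\mathbb E\|DF(y)\|^4\le\sum_i\mathbb E\|Y_i\|^4+3\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^2\le4L^2.$$

Let $H\triangleq M_2\|DF\|$, and define $H_i$ in the same way with the $i$th summand of $F$ omitted. On $Q_z$, these maximal functions involve only points within distance 2 of $Q_z$. So (F1) gives, for all $z$ and $i$,
$$\mathbb E\int_{Q_z}H^4\le CL^2,\qquad\mathbb E\int_{Q_z}H_i^4\le CL^2.\tag{11}$$
In addition, $H\le H_i+1$, and $H_i$ is independent of $X_i$.

**Step 3: Lipschitz truncation.** Fix $\lambda>0$ and a realization of the sample and the signs. Let $\Gamma\triangleq\{H\le\lambda\}$. By continuity of $F$, we have $|F|\le\lambda$ on $\Gamma$. Using this bound for points at distance greater than one, and (F3) for the others, we see that $F$ is $C\lambda$-Lipschitz on $\Gamma$.

Extend $F|_\Gamma$ to $\mathbb R^d$ with the same Lipschitz constant, and clip the extension to $[-\lambda,\lambda]$. Call the result $\tilde F$, with $\tilde F=0$ if $\Gamma$ is empty. By (F2), and since $\|DF\|\le H$ a.e.,
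$$\|D(F-\tilde F)\|\le(H+C\lambda)\,\mathbb 1\{H>\lambda\}\le CH^2/\lambda\quad\text{a.e.}$$
The function $\tilde F/(C\lambda)$ belongs to the class defining $\Xi$. Applying (4) to $F-\tilde F$, we obtain the pathwise inequality
$$\frac1n\sum_i\eta_i\,TF(X_i)\le C\lambda\,\Xi+\frac C\lambda\,\Delta,\qquad\Delta\triangleq\int H(y)^2\,\Big\|\frac1n\sum_i\eta_iV(y-X_i)\Big\|\,dy.\tag{12}$$

**Step 4: The truncation error.** We show that $\mathbb E\Delta\le CL^2\,\mathsf R_n$. Given $U=a+b$, split $V=V_a+V_b$ proportionally, so that $\|V_a\|\le2a$ and $\|V_b\|\le2b$. Then $\Delta\le\Delta_a+\Delta_b$, where $\Delta_a$ and $\Delta_b$ are defined as in (12) with $V_a$ and $V_b$ in place of $V$.

Let $y\in Q_z$, so that $y-A\subset Q_z^*$. Since $H\le H_i+1$ and $H_i$ is independent of $X_i$,
$$\mathbb E\big[H(y)^2\,\mathbb 1_A(X_i)\,a(y-X_i)\big]\le\mathbb E\big[(H_i(y)+1)^2\big]\cdot L\,\|a\|_{L^1(Q_z^*)}.$$
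Integrate over $Q_z$ using (11), sum over $z$, and average over $i$. This gives $\mathbb E\Delta_a\le CL^2\|a\|_{L^1}$.

For the second part, orthogonality of the signs gives, for $y\in Q_z$,
$$\mathbb E\Big\|\frac1n\sum_i\eta_iV_b(y-X_i)\Big\|^2\le\frac{4L}n\,\|b\|_{L^2(Q_z^*)}^2.$$
Apply Cauchy–Schwarz jointly in the randomness and in $y\in Q_z$, use (11), and sum over $z$. This gives $\mathbb E\Delta_b\le CL^{3/2}\,t\,\|b\|_{2,1}$. Taking the infimum over $a$ and $b$ proves the claim.

**Step 5: Conclusion.** Take expectations in (12) and use (10):
$$c\,\mu(A)\,\mathsf R_n\le C\lambda\,\mathbb E\Xi+\frac{CL^2}\lambda\,\mathsf R_n.$$
Choose $\lambda=2CL^2/(c\mu(A))$, which depends only on $\mu$. Since $\mathsf R_n<\infty$, the last term can be absorbed into the left side. Together with (9), this proves the lower bound. ∎

### 6.4 Proof of Corollary 1

Only the first inequality remains to be proved, and by scaling we may take $K=1$. We use the standard device of resampling unobserved points. Let $\rho$ be uniform on the Euclidean unit ball. By Hoeffding's lemma, every law on this ball is 1-subgaussian.

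Draw $Y_1,\dots,Y_{2n}$ i.i.d. from $\rho$, and let $\mu_Y$ be their empirical measure. Independently, draw $I_1,\dots,I_n$ i.i.d. uniformly from $\{1,\dots,2n\}$. Given $Y$, the points $X_i=Y_{I_i}$ are an i.i.d. sample from $\mu_Y$.

Form $Y'$ by replacing the coordinates of $Y$ at the $n$ smallest unobserved indices with fresh draws from $\rho$. The pairs $((X_i)_i,Y)$ and $((X_i)_i,Y')$ have the same law. Hence, for any estimator $\hat\nu$,
$$2\sup_\mu\mathbb E\mathsf W_1(\hat\nu,\mu*\mathcal G)\ge\mathbb E\mathsf W_1(\hat\nu,\mu_Y*\mathcal G)+\mathbb E\mathsf W_1(\hat\nu,\mu_{Y'}*\mathcal G)\ge\mathbb E\mathsf W_1^{(\mathcal G)}(\mu_Y,\mu_{Y'}).$$
The signed measure $\mu_Y-\mu_{Y'}$ has the law of $\frac12(\hat\rho_n-\hat\rho_n')$, where $\hat\rho_n$ and $\hat\rho_n'$ are independent empirical measures of $\rho$. By (1) and Jensen's inequality, the right side is at least $\frac12\mathbb E\mathsf W_1^{(\mathcal G)}(\hat\rho_n,\rho)$. Theorem 1(iii) applied to $\rho$ finishes the proof. ∎

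### 6.5 Proof of Theorem 2

We first show that $\|U\|_{2,1}\asymp\mathcal E(\mathcal G)$. Let $U_z\triangleq k*(\mathcal G|_{Q_z})$. These functions are nonnegative and sum to $U$, and $U_z$ vanishes outside $Q_z^*$. Therefore
$$\|U\|_{2,1}\asymp\sum_z\|U_z\|_{L^2},\qquad\|U_z\|_{L^2}^2=\iint_{Q_z\times Q_z}(k*k)(x-y)\,d\mathcal G(x)\,d\mathcal G(y).$$

Let $r=|x|_\infty\in(0,1]$, and consider $(k*k)(x)=\int k(u)k(x-u)\,du$. The region $|u|_\infty\le2r$ contributes an amount comparable to $r^{2-d}$. The rest contributes between $c\int_{2r}^{1/2}\tau^{1-d}d\tau$ and $C\int_{2r}^1\tau^{1-d}d\tau$, where an integral over an empty range is zero. Thus $k*k\asymp N$ on $\{|x|_\infty\le1\}$, the case $x=0$ being immediate. This proves $\|U\|_{2,1}\asymp\mathcal E(\mathcal G)$.

By Lemma 1, condition (a) is now equivalent to boundedness of the non-decreasing sequence $\sqrt n\,\mathsf R_n$. Theorem 1(i) gives (a)⇒(b), and Theorem 1(iii) gives (c)⇒(a). The implication (b)⇒(c) is immediate.

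For the last assertion, suppose first that $\mathcal E(\mathcal G)<\infty$. Define
$$\Psi(x)\triangleq\big(v_x,\ (2^j\mathbb 1_{A_{j,w}}(x))_{j,w}\big)\in L^1(\mathbb R^d;\mathbb R^d)\oplus\ell^1,$$
and identify this space with a separable scalar space $L^1(m)$. By (7) with $b=U$, and because $J<\infty$, we have $\int(\mathbb E\Psi(X)^2)^{1/2}dm<\infty$. This condition implies the central limit theorem in $L^1(m)$ for $\Psi(X)-\mathbb E\Psi(X)$ [24, Thm. 10.10].

By (1) and (5), $W_n$ is obtained from $\int\Psi\,d(\hat\mu_n-\mu)$ by taking the supremum of a fixed, symmetric, uniformly bounded family of linear functionals. This supremum is a continuous seminorm. The continuous mapping theorem shows that $\sqrt n\,W_n$ converges in distribution.

If $\mathcal E(\mathcal G)=\infty$, then $\sqrt n\,\mathbb EW_n\to\infty$. Replacing $X_i$ with an independent copy $X_i'$ changes $W_n$ by at most $\|X_i-X_i'\|/n$. The Efron–Stein inequality therefore gives $\mathsf{var}(\sqrt n\,W_n)\le\frac12\mathbb E\|X_1-X_2\|^2<\infty$. By Chebyshev's inequality, $\sqrt n\,W_n\to\infty$ in probability. ∎

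### 6.6 Proof of Theorem 3

Write $s=s(\gamma)$, $I_m=[m-\frac12,m+\frac12)$ and $p_m=\gamma(I_m)$. Let
$$\alpha_j\triangleq\mathbb P(|Z-Z'|\le2^{-j}),\qquad\alpha_{j,m}\triangleq\mathbb P\big(|Z-Z'|\le2^{-j},\ Z,Z'\in I_m\big).$$
Since $N(x)\asymp\sum_{j\ge0}2^{j(d-2)}\mathbb 1\{|x|_\infty\le2^{-j}\}$, we have
$$\mathcal E(\gamma^{\otimes d})\asymp\sum_{z\in\mathbb Z^d}\Big(\sum_{j\ge0}2^{j(d-2)}\prod_{i=1}^d\alpha_{j,z_i}\Big)^{1/2}.\tag{13}$$

Suppose $ds>d-2$, and choose $\theta\in(0,1)$ with $(1-\theta)ds>d-2$. We have $\alpha_{j,m}\le\min\{\alpha_j,p_m^2\}\le\alpha_j^{1-\theta}p_m^{2\theta}$. So the right side of (13) is at most
$$\Big(\sum_mp_m^\theta\Big)^d\Big(\sum_j2^{j(d-2)}\alpha_j^{(1-\theta)d}\Big)^{1/2}.$$
The first factor is finite by the moment assumption. The second is finite because $\alpha_j\le2^{-j(s-o(1))}$.

Now suppose $ds<d-2$. Divide each $I_m$ into half-open intervals $I$ of length $2^{-j}$. Two points within distance $2^{-j}$ lie in equal or adjacent intervals, so
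$$\alpha_j\le3\sum_I\gamma(I)^2\le3\sum_m\alpha_{j,m}.$$
By (13), $\mathcal E(\gamma^{\otimes d})^2\ge c\,2^{j(d-2)}\alpha_j^d$ for every $j$. This lower bound tends to infinity along a subsequence on which $\alpha_j=2^{-j(s+o(1))}$. Both conclusions now follow from Theorem 2. ∎

### 6.7 Proof of Theorem 4

Constants in this proof may depend on $\mathcal G$. If $\kappa<2$, the energy on each cube is at most $C\sum_j2^{j(d-2)}2^{-j(d-\kappa)}<\infty$. Only finitely many cubes meet $S$, so $\|U\|_{2,1}\asymp\mathcal E(\mathcal G)<\infty$. Lemma 1 then gives $\mathsf R_n\asymp n^{-1/2}$.

Let $\kappa\ge2$, and put $\delta(x)=\mathsf{dist}(x,S)$. Summing over dyadic annuli around $x$ gives $U(x)\le C\delta(x)^{1-\kappa}$. Conversely, suppose $\delta(x)\le r\le\frac12$. The ball of radius $r$ around a nearest point of $S$ then gives $U(x)\ge cr^{1-\kappa}$.

A maximal $r$-separated subset of $S$ has cardinality comparable to $r^{\kappa-d}$, so $|\{\delta\le r\}|\asymp r^\kappa$ for $r\le1$. Together, these estimates show that $U^*(\tau)\asymp\tau^{1/\kappa-1}$ for small $\tau$.

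Since $U$ has bounded support, $\|b\|_{2,1}\asymp\|b\|_{L^2}$ for $0\le b\le U$. Formula (2) now yields
$$\mathsf R_n\asymp n^{-1/\kappa}+\Big(\frac1n\int_{1/n}^1\tau^{2/\kappa-2}\,d\tau\Big)^{1/2},$$
which gives the two remaining cases. ∎

## 7 Summary and Concluding Remarks

We determined the order of the expected smoothed 1-Wasserstein error for every noise distribution and every sample size. For non-singular data with more than $\max\{d,2\}$ moments, the rate is the functional $\mathsf R_n(\mathcal G)$ of the noise alone. The same functional gives the minimax risk over subgaussian data. The rate is parametric exactly when the local energy $\mathcal E(\mathcal G)$ is finite, a condition that many singular distributions satisfy and some bounded densities violate.

Three questions are not settled here. For an individual singular data distribution we have only the upper bound, and the exact rate should depend on the joint geometry of the data and the noise. We did not track how the lower-bound constant depends on $d$. Finally, the proofs rely on the dual form of $\mathsf W_1$, and a corresponding characterization for $\mathsf W_p$ with $p>1$ would need a different argument.

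## Appendix A: Proof of Lemma 3

We use two further classical facts.

* **(F4)** The Bessel kernel of order one,
$$\beta(x)=c\int_0^\infty e^{-\pi\|x\|^2/\tau}\,e^{-\tau/(4\pi)}\,\tau^{(1-d)/2}\,\frac{d\tau}\tau,$$
is a probability density. It satisfies $\|\beta*\psi\|_{W^{1,p}}\le C_{d,p}\|\psi\|_{L^p}$ for $1<p<\infty$ [21, Ch. V, §3].
* **(F5)** If $p>d$ and $u\in W^{1,p}(\mathbb R^d)$ is continuous, Morrey's inequality [22, Ch. 4] gives, for all $x$ and $y$,
$$|u(x)-u(y)|\le C_{d,p}\|x-y\|\,\big(M(\|\nabla u\|^p)(x)\big)^{1/p}.$$

Restricting the integral in (F4) to $\|x\|^2\le\tau\le2\|x\|^2$ shows that $\beta\ge ck$.

By Lemma 1, there is an admissible $\psi$ with $\int U\psi=\mathsf R_n$. Put $\psi_z\triangleq\psi\mathbb 1_{Q_z}$ and $u_z\triangleq\beta*\psi_z$. Each $u_z$ is continuous, takes values in $[0,1]$, and satisfies $u_z\ge c\,k*\psi_z$ everywhere.

Let $p=d+1\ge2$. Since $0\le\psi\le1$, we have $\|\psi_z\|_{L^p}^p\le\|\psi_z\|_{L^2}^2\le1/n$. So (F4) gives
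$$\int\|Du_z\|^2\le\frac Cn,\qquad\int\|\nabla u_z\|^p\le\frac Cn.$$

The function $u_z$ need not be Lipschitz. Because $\mathcal G$ is a positive measure, we are free to increase it, and we pass to its least 1-Lipschitz majorant
$$\bar u_z(x)\triangleq\sup_y\big(u_z(y)-\|x-y\|\big).$$
Then $u_z\le\bar u_z\le1$. Let $E_z\triangleq\{\bar u_z>u_z\}$. If $x\in E_z$, there is $y\ne x$ with $u_z(y)-u_z(x)>\|x-y\|$. By (F5), this forces $M(\|\nabla u_z\|^p)(x)>c$. The weak-type bound in (F1) therefore gives $|E_z|\le C/n$. By (F2),
$$\int\|D\bar u_z\|^2\le\int\|Du_z\|^2+2|E_z|\le\frac Cn.$$

Fix a Lipschitz cutoff $\chi:\mathbb R^d\to[0,1]$ that equals one on $Q_0^*$ and vanishes outside $[-2,2]^d$. Define
$$f_0\triangleq\sum_{z\in\mathbb Z^d}\chi(\cdot-z)\,\bar u_z.$$
At most $C$ summands are nonzero on any unit cube, and $\|D(\chi(\cdot-z)\bar u_z)\|\le C\|D\bar u_z\|$ a.e. It follows that $\|Df_0\|\le C$ a.e., and that $\int_{x+Q_0}\|Df_0\|^2\le C/n$ for every $x$.

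Finally, $k*\psi_z$ vanishes outside $Q_z^*$, so $f_0\ge c\,k*\psi$ at every point. Since $k$ is even, Tonelli's theorem gives
$$\int f_0\,d\mathcal G\ge c\int(k*\psi)\,d\mathcal G=c\int U\psi=c\,\mathsf R_n.$$
Dividing $f_0$ by a sufficiently large constant depending only on $d$ gives the required function $f$. ∎
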